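# A short proof of the Brownian bridge limit for a conditional independence test in binary single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing whether a real-valued variable $Z$ helps to predict a binary variable $Y$ once a vector $X$ is known. For single-index models, Einmahl, Kojevnikov and Werker (2025) base such a test on the ranks of $Z$ within $m$ parallel strips of the $X$-space. They prove that, under the null hypothesis, the resulting normalized two-sample process converges to a standard Brownian bridge. We give a short proof of their theorem. Its main step is to count the observations whose rank and conditional probability integral transform fall on different sides of a given level. The outside tools are Donsker's theorem, Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality. The proof needs less smoothness than the original one and, for sample size $n$, covers the wider range $n^{1/4}\ll m\ll n^{1/2}$.

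## 1. Introduction

Let $Y\in\{0,1\}$ be a response, $X\in\mathbb R^d$ a vector of covariates, and $Z\in\mathbb R$ a further covariate whose relevance is in question. From $n$ independent observations of $(X,Y,Z)$, one wants to decide whether $Y$ and $Z$ are independent given $X$. Some restriction on the model is unavoidable, since otherwise no valid test has nontrivial power (Shah and Peters, 2020).

Einmahl, Kojevnikov and Werker (2025), henceforth EKW, suppose that $X$ acts through a single index $X^\top\beta_0$. They cut the $X$-space into strips along an estimate of this index, rank the $Z_i$ within each strip, and compare the ranks in the groups $Y=0$ and $Y=1$. Their main theorem gives a Brownian bridge limit for the resulting process, and hence asymptotically distribution-free tests.

Their proof is the only one we know of. It starts from a simultaneous strong approximation of $2m$ empirical processes (Beirlant and Einmahl, 1996). It then uses a second-order expansion of the bias within strips, a Bahadur–Kiefer bound, and oscillation bounds for Brownian bridges. The approximating bridge depends on the direction of the strips, so a further coupling is needed to compare different directions.

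We use none of these steps. We approximate the test process by a normalized sum of i.i.d. terms in which neither the strips nor the estimated direction appear. Apart from the terms that the two inequalities handle directly, the error is bounded by a multiple of the width of a strip times a number of misplaced observations. The width is $o(n^{-1/4})$, and an elementary count shows that the number is $o_{\mathbb P}(n^{3/4})$.

Several ingredients come from earlier work. Expanding a sum of products of residuals into a leading term, two conditionally centered terms and a product of errors is the method of Shah and Peters (2020, Section 3.1). The transform of Rosenblatt (1952) was applied to conditional independence by Song (2009) and Bergsma (2011). Closest to our approximation is Song (2009, Section 4), who multiplies binary residuals by smooth functions of kernel-estimated transforms in a single-index model. Replacing ranks by uniform variables is classical (Hájek, 1961), as is summing residuals in the order of another variable (Bhattacharya, 1974; Stute, 1997). Our last step, which passes to the estimated direction, is Le Cam's discretization device in the form used by EKW.

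Cells of diameter $o(n^{-1/4})$ also occur in other tests based on binning; see Kim et al. (2022) and Kang, Mao and Ma (2026). These authors assume smoothness of the conditional laws in distances of Hellinger type, whereas here only the conditional distribution functions are smooth. We do not use any of their results.

Section 2 describes the model. Section 3 recalls the test and states the theorem, and Section 4 proves it.

## 2. Model setup

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y,Z)$. For a unit vector $\beta_0\in\mathbb R^d$, put
$$
V=X^\top\beta_0,\qquad g(v)=\mathbb P(Y=1\mid V=v),\qquad H_z(v)=\mathbb P(Z\le z\mid V=v).
$$
The single-index model for $Z$ is
$$
\mathbb P(Z\le z\mid X)=H_z(V),\qquad z\in\mathbb R,\tag{1}
$$
and the null hypothesis, which includes the single-index model for $Y$, is
$$
\mathbb P(Y=1\mid X,Z)=g(V).\tag{2}
$$
We will work with
$$
\varepsilon=g(V)-Y,\qquad \sigma^2=\mathbb E\varepsilon^2=\mathbb E[g(V)(1-g(V))],\qquad U=H_Z(V),
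$$
and write $V_i,\varepsilon_i,U_i$ for the values at the $i$th observation. By (2), $\mathbb E(\varepsilon\mid X,Z)=0$. The next lemma gives the corresponding property of $U$.

**Lemma 1.** *Under (1) and (2),*
$$
\mathbb P(Z\le z\mid X,Y)=H_z(V),\qquad z\in\mathbb R.\tag{3}
$$
*If, moreover, $z\mapsto H_z(V)$ is almost surely a continuous distribution function, then $U$ is uniform on $[0,1]$ and independent of $(X,Y)$.*

**Proof.** Conditioning first on $(X,Z)$ gives $\mathbb E(YI\{Z\le z\}\mid X)=g(V)H_z(V)$. So $Y$ and $Z$ are independent given $X$, and (3) follows from (1). The second claim is the probability integral transform, applied conditionally on $(X,Y)$. $\square$

## 3. Testing for irrelevance of $Z$

The statistic and Assumptions 1–3 below are those of EKW.

**Assumption 1.** The support $S$ of $X$ is bounded and convex, and $X$ has a Lebesgue density with a positive lower bound on $S$.

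Let $J$ be the interior of the interval $\{x^\top\beta_0:x\in S\}$. Then $\mathbb P(V\in J)=1$, and every point of $J$ lies in the support of $V$.

Let $m=m(n)$. For a unit vector $\beta$, take numbers $a_0<\dots<a_m$, which may depend on $n$ and $\beta$, such that $\mathbb P(a_0<X^\top\beta\le a_m)=1$. They define the cells
$$
A_k=A_k(\beta)=\{x\in S:\ a_{k-1}<x^\top\beta\le a_k\},\qquad k=1,\dots,m.
$$
As in EKW, conditions on the cells are imposed along each of the sequences
$$
\beta_n(b)=\frac{\lfloor\sqrt n\,\beta_0\rfloor+b}{\|\lfloor\sqrt n\,\beta_0\rfloor+b\|},\qquad b\in\mathbb Z^d\text{ fixed},
$$
where the integer part is taken componentwise. No uniformity in $b$ is required.

**Assumption 2.** The functions $F_{j,k}(z)=\mathbb P(Z\le z\mid X\in A_k,Y=j)$, $j=0,1$, $k=1,\dots,m$, are continuous, and $\liminf_{n\to\infty}\min_{j,k}m\,\mathbb P(X\in A_k,Y=j)>0$.

**Assumption 3.** The direction is estimated by $\widehat\beta=\check\beta_n/\|\check\beta_n\|$, where $\sqrt n\,\check\beta_n\in\mathbb Z^d$ and $\sqrt n(\check\beta_n-\beta_0)=O_{\mathbb P}(1)$.

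**Assumption 4.**

(i) $\max_k(a_k-a_{k-1})=O(1/m)$.

(ii) Each $H_z$ is differentiable on $J$, and $\sup_{z\in\mathbb R,\,v\in J}|H_z'(v)|<\infty$.

(iii) For $j=0,1$, let $L_j(v)=\mathbb P(V\le v\mid Y=j)$. On the set $\{0<L_j<1\}$, the function $L_j$ is twice differentiable, $L_j'$ has a positive lower bound, and $L_j''$ is bounded.

Let $\mathcal I_k=\{i:X_i\in A_k\}$ and $N_k=|\mathcal I_k|$. Cells with $N_k=0$ are left out of all sums. Let $n_{j,k}$ be the number of $i\in\mathcal I_k$ with $Y_i=j$, and let $n_j=\sum_kn_{j,k}$. The normalized rank of $Z_i$ in its cell is
$$
\widehat U_i=\widehat F_k(Z_i)=\frac1{N_k}\sum_{l\in\mathcal I_k}I\{Z_l<Z_i\},\qquad i\in\mathcal I_k.
$$
With $\widehat\Gamma_j(u)=n_j^{-1}\sum_{i:Y_i=j}I\{\widehat U_i<u\}$, define, for $u\in[0,1]$,
$$
\gamma_n(u,\beta)=\frac{\sqrt{\frac{n_0n_1}n}\,\big(\widehat\Gamma_0(u)-\widehat\Gamma_1(u)\big)}{\sqrt{1-\frac{n_0n_1}n\sum_{k}\frac{(n_{0,k}/n_0-n_{1,k}/n_1)^2}{N_k}}}.\tag{4}
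$$
We set $\gamma_n(\cdot,\beta)=0$ when (4) is undefined; the proof shows that the probability of this event tends to zero. The test process is $\gamma_n=\gamma_n(\cdot,\widehat\beta)$, and the test statistic is $T_n=\int_0^1\gamma_n^2(u)\,du$.

We compare $\gamma_n$ with
$$
B_n(u)=\frac1{\sigma\sqrt n}\sum_{i=1}^n\varepsilon_i\big(I\{U_i<u\}-u\big),\qquad u\in[0,1].
$$
Lemma 2 below shows that $\sigma>0$. We write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$, $\rightsquigarrow$ for weak convergence, and $B$ for a standard Brownian bridge.

**Theorem 1.** *Suppose that (1), the null hypothesis (2), and Assumptions 1–4 hold. If $m^2/n\to0$ and $m^4/n\to\infty$, then $\|\gamma_n-B_n\|_\infty\stackrel{\mathbb P}\to0$, and*
$$
\gamma_n\rightsquigarrow B\quad\text{in }\ell^\infty([0,1]),\qquad T_n\stackrel d\to\int_0^1B^2(u)\,du .
$$

**Remark 1.** This contains Theorem 1 of EKW. Their condition $(m^3\log^3n)/n\to0$ implies $m^2/n\to0$, and Assumption 4 is part of the conditions of their Lemma 3. They also require uniformly bounded $H_z''$, bounded densities of $X$ given $Y$, and (iii) for the directions $\beta_n(b)$. We do not need these.

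**Remark 2.** Assumption 4(iii) serves only to show that $g$ is Lipschitz on $J$ with $0<g<1$. If this is assumed directly, the density of the index may vanish at the endpoints of $J$.

## 4. Proofs

We use three classical results.

* *Hoeffding's inequality* (Hoeffding, 1963, Theorem 2). For a sum $\Sigma$ of at most $N$ independent centered variables, each taking values in an interval of length one, $\mathbb P(|\Sigma|>t)\le2e^{-2t^2/N}$ for $t>0$.
* *The Dvoretzky–Kiefer–Wolfowitz inequality* (Massart, 1990). For independent uniform variables $\xi_1,\dots,\xi_N$ on $[0,1]$, the variable $\Delta=\sup_{u\in[0,1]}|\sum_i(I\{\xi_i<u\}-u)|$ satisfies $\mathbb P(\Delta>t)\le2e^{-2t^2/N}$ for $t>0$. Integration gives $\mathbb E\Delta^2\le N$, so $\mathbb E\Delta\le\sqrt N$.
* *Donsker's theorem* (Billingsley, 1999, Theorem 8.2). Let $\Sigma_r$ be the partial sums of i.i.d. centered variables with unit variance. The process equal to $\Sigma_r/\sqrt n$ at $r/n$, $r=0,\dots,n$, and linear in between converges weakly in $C[0,1]$ to a standard Wiener process $W$.

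The conditions of Theorem 1 are in force from now on. Until the final step we fix $b\in\mathbb Z^d$ and use the nonrandom cells $A_k=A_k(\beta_n(b))$. For $x,x'$ in the same cell,
$$
|(x-x')^\top\beta_0|\le\rho_n:=\max_k(a_k-a_{k-1})+\operatorname{diam}(S)\,\|\beta_n(b)-\beta_0\|,\tag{5}
$$
and $\rho_n=O(1/m+1/\sqrt n)=o(n^{-1/4})$.

**Lemma 2.** *We have $\sigma>0$, and the functions $g$ and $H_z$, $z\in\mathbb R$, are Lipschitz on $J$ with a common constant $C$. Moreover, $U$ is uniform on $[0,1]$ and independent of $(X,Y)$.*

**Proof.** Let $v\in J$. Since $\mathbb P(|V-v|<\rho_n)>0$, (5) provides for each $n$ a cell $A_k$ on which $|x^\top\beta_0-v|\le2\rho_n$. By Assumption 2, for large $n$ this cell has positive probability given $Y=j$. So the support of $L_j$ contains the open interval $J$, and therefore $0<L_j<1$ on $J$. With $q_j=\mathbb P(Y=j)$, Bayes' formula gives, on $J$,
$$
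g=\frac{q_1L_1'}{q_0L_0'+q_1L_1'}\in(0,1),\qquad g'=g(1-g)\Big(\frac{L_1''}{L_1'}-\frac{L_0''}{L_0'}\Big).
$$
The first two claims now follow from Assumption 4.

For the same cell, (3) gives $F_{0,k}(z)=\mathbb E(H_z(V)\mid X\in A_k,Y=0)$, so $\sup_z|F_{0,k}(z)-H_z(v)|\le2C\rho_n$. Thus $z\mapsto H_z(v)$ is a uniform limit of continuous distribution functions. It is therefore itself one, and Lemma 1 applies. $\square$

For $\mathcal I\subset\{1,\dots,n\}$, let $\Delta(\mathcal I)=\sup_{u\in[0,1]}|\sum_{i\in\mathcal I}(I\{U_i<u\}-u)|$. The $U_i$ are independent of the $X_i$, so the Dvoretzky–Kiefer–Wolfowitz inequality yields
$$
\mathbb E\Delta(\mathcal I)\le\mathbb E\sqrt{|\mathcal I|}\qquad\text{whenever $\mathcal I$ is determined by }X_1,\dots,X_n.\tag{6}
$$

**Proposition 1.** *$B_n\rightsquigarrow B$ in $\ell^\infty([0,1])$.*

**Proof.** List the variables $\varepsilon_i/\sigma$ in increasing order of $U_i$. The $U_i$ are independent of the $\varepsilon_i$, so the reordered variables are still i.i.d. Let $W_n$ be their partial sum process, as in Donsker's theorem, and let $G_n(u)=n^{-1}\sum_iI\{U_i<u\}$. Then
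$$
B_n(u)=W_n(G_n(u))-uW_n(1).
$$
By (6), $\sup_u|G_n(u)-u|\stackrel{\mathbb P}\to0$. Since $W_n$ converges weakly in $C[0,1]$, it is asymptotically equicontinuous, and so $\|W_n\circ G_n-W_n\|_\infty\stackrel{\mathbb P}\to0$. Hence $B_n$ converges weakly to the Brownian bridge $u\mapsto W(u)-uW(1)$. $\square$

Put $h=C\rho_n=o(n^{-1/4})$. By (5) and Lemma 2, for observations $i$ and $l$ in the same cell,
$$
|g(V_i)-g(V_l)|\le h,\qquad \sup_z|H_z(V_i)-H_z(V_l)|\le h.\tag{7}
$$
By Assumption 2, there are almost surely no ties among the $Z_i$. So the $\widehat U_i$, $i\in\mathcal I_k$, are the numbers $0,1/N_k,\dots,(N_k-1)/N_k$ in some order. We now count the observations that a level $u$ can separate from their rank. Define
$$
\eta_i(u)=I\{\widehat U_i<u\}-I\{U_i<u\},\qquad D_n=\sup_{u\in[0,1]}\sum_{i=1}^n|\eta_i(u)|.
$$

**Lemma 3.** *$\mathbb ED_n\le2nh+2\sqrt{nm}+m=o(n^{3/4})$.*

**Proof.** Let $i,l\in\mathcal I_k$. If $Z_l\le Z_i$, then $U_l=H_{Z_l}(V_l)\le H_{Z_i}(V_l)\le U_i+h$ by (7). Using this also with $i$ and $l$ interchanged, we get
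$$
I\{U_l<U_i-h\}\le I\{Z_l<Z_i\}\le I\{U_l\le U_i+h\}.
$$
Averaging over $l\in\mathcal I_k$ gives
$$
|\widehat U_i-U_i|\le r_k:=h+\Delta(\mathcal I_k)/N_k .
$$
If $\eta_i(u)\neq0$, then $u$ lies between $U_i$ and $\widehat U_i$, so $|\widehat U_i-u|\le r_k$. The $\widehat U_i$ in the cell are $1/N_k$ apart, so at most $2N_kr_k+1$ of them satisfy this. Summing over the cells,
$$
D_n\le2nh+2\sum_k\Delta(\mathcal I_k)+m .
$$
Now apply (6) and $\sum_k\sqrt{N_k}\le\sqrt{nm}$, and recall that $h=o(n^{-1/4})$ and $m=o(\sqrt n)$. $\square$

**Proposition 2.** *For every $b\in\mathbb Z^d$, $\|\gamma_n(\cdot,\beta_n(b))-B_n\|_\infty\stackrel{\mathbb P}\to0$.*

**Proof.** We first rewrite (4). Let $\bar Y=n_1/n$, $\bar Y_k=n_{1,k}/N_k$ and $\lambda=n_0n_1/n$. Then
$$
\lambda\Big(\frac{1-Y_i}{n_0}-\frac{Y_i}{n_1}\Big)=\bar Y-Y_i,\qquad \sum_i(\bar Y-Y_i)=0,\qquad \sum_i(\bar Y-Y_i)^2=\lambda .
$$
Multiplying the numerator and denominator of (4) by $\sqrt\lambda$ therefore gives $\gamma_n(u,\beta_n(b))=M_n(u)/s_n$, where
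$$
\begin{aligned}
M_n(u)&=\sum_i(\bar Y-Y_i)\big(I\{\widehat U_i<u\}-u\big),\\
s_n^2&=\sum_i(Y_i-\bar Y)^2-\sum_kN_k(\bar Y_k-\bar Y)^2=\sum_k\sum_{i\in\mathcal I_k}(Y_i-\bar Y_k)^2 .
\end{aligned}
$$
Expression (4) is defined exactly when $s_n>0$. As $\|B_n\|_\infty=O_{\mathbb P}(1)$ by Proposition 1, it suffices to prove
$$
\|M_n-\sigma\sqrt n\,B_n\|_\infty=o_{\mathbb P}(\sqrt n)\qquad\text{and}\qquad s_n/\sqrt n\stackrel{\mathbb P}\to\sigma.\tag{8}
$$

*The numerator.* Let $p_k=\max_{i\in\mathcal I_k}g(V_i)$ and, for $i\in\mathcal I_k$, let $\delta_i=p_k-g(V_i)$. The $\delta_i$ are determined by $X_1,\dots,X_n$, and $0\le\delta_i\le h$ by (7). We have $\bar Y-Y_i=\varepsilon_i+\delta_i+(\bar Y-p_k)$, and exactly $\lceil N_ku\rceil$ of the $\widehat U_i$ in cell $k$ are less than $u$. Hence
$$
\begin{aligned}
M_n(u)-\sigma\sqrt n\,B_n(u)
={}&\sum_i\varepsilon_i\eta_i(u)+\sum_i\delta_i\big(I\{U_i<u\}-u\big)\\
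&+\sum_i\delta_i\eta_i(u)+\sum_k(\bar Y-p_k)\big(\lceil N_ku\rceil-N_ku\big).
\end{aligned}
$$
Call these four sums $R_1(u),\dots,R_4(u)$. For the last two,
$$
\|R_3\|_\infty\le hD_n=o_{\mathbb P}(\sqrt n),\qquad \|R_4\|_\infty\le m=o(\sqrt n),
$$
using Lemma 3. For $R_2$, write $\delta_i=\int_0^hI\{\delta_i>t\}\,dt$. Then (6) gives
$$
\mathbb E\|R_2\|_\infty\le\int_0^h\mathbb E\Delta(\{i:\delta_i>t\})\,dt\le h\sqrt n=o(\sqrt n).
$$

For $R_1$, condition on all $(X_i,Z_i)$. This fixes the $U_i$ and $\widehat U_i$, and hence $D_n$. As $u$ varies, the vector $(\eta_i(u))_{i\le n}$ takes at most $2n+1$ values. Each of these has at most $D_n$ nonzero entries, all equal to $\pm1$. By (2), the $\varepsilon_i$ are conditionally independent and centered, with $\varepsilon_i\in[g(V_i)-1,g(V_i)]$. Hoeffding's inequality and Lemma 3 give, for every $\tau>0$,
$$
\mathbb P\big(\|R_1\|_\infty>\tau\sqrt n\big)\le\mathbb P(D_n>n^{3/4})+2(2n+1)e^{-2\tau^2n^{1/4}}\to0 .
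$$
This proves the first part of (8).

*The denominator.* Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that replaces each coordinate by its cell average. Write $\mathbf Y,\boldsymbol\varepsilon,\boldsymbol\delta$ for the vectors with coordinates $Y_i,\varepsilon_i,\delta_i$. Since $Y_i+\varepsilon_i+\delta_i=p_k$ is constant on each cell,
$$
s_n=\|(\mathrm{Id}-\Pi)\mathbf Y\|=\|(\mathrm{Id}-\Pi)(\boldsymbol\varepsilon+\boldsymbol\delta)\|,
\qquad\text{so}\qquad
\big|s_n-\|\boldsymbol\varepsilon\|\big|\le\|\Pi\boldsymbol\varepsilon\|+h\sqrt n .
$$
Given the $X_i$, the $\varepsilon_i$ are independent and centered, with variance at most one. Hence $\mathbb E\|\Pi\boldsymbol\varepsilon\|^2\le\mathbb E\operatorname{tr}\Pi\le m=o(n)$. By the law of large numbers, $\|\boldsymbol\varepsilon\|^2/n\stackrel{\mathbb P}\to\sigma^2$, and the second part of (8) follows. $\square$

**Proof of Theorem 1.** By Assumption 3, $\widehat\beta=\beta_n(\widehat b_n)$, where $\widehat b_n=\sqrt n\,\check\beta_n-\lfloor\sqrt n\,\beta_0\rfloor$ lies in $\mathbb Z^d$ and is $O_{\mathbb P}(1)$. The process $B_n$ does not depend on $b$. So, for $\tau,K>0$,
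$$
\mathbb P(\|\gamma_n-B_n\|_\infty>\tau)\le\mathbb P(\|\widehat b_n\|>K)+\sum_{b\in\mathbb Z^d,\ \|b\|\le K}\mathbb P\big(\|\gamma_n(\cdot,\beta_n(b))-B_n\|_\infty>\tau\big).
$$
The finite sum tends to zero by Proposition 2. Letting $n\to\infty$ and then $K\to\infty$ gives $\|\gamma_n-B_n\|_\infty\stackrel{\mathbb P}\to0$. Proposition 1 now yields $\gamma_n\rightsquigarrow B$. The limit of $T_n$ follows because $f\mapsto\int_0^1f^2(u)\,du$ is continuous in the supremum norm. $\square$

## References

Beirlant, J. and Einmahl, J. H. J. (1996). Maximal type test statistics based on conditional processes. *J. Statist. Plann. Inference* **53** 1–19.

Bergsma, W. (2011). Nonparametric testing of conditional independence by means of the partial copula. arXiv:1101.4607.

Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. *Ann. Statist.* **2** 1034–1039.

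Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

Einmahl, J. H. J., Kojevnikov, D. and Werker, B. J. M. (2025). Testing for conditional independence in binary single-index models. arXiv:2512.19641.

Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* **32** 506–523.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Kang, G., Mao, J. and Ma, L. (2026). Multiscale Cochran–Mantel–Haenszel scanning for conditional dependency. arXiv:2604.19177.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. *Ann. Statist.* **50** 3388–3414.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* **23** 470–472.

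Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48** 1514–1538.

Song, K. (2009). Testing conditional independence via Rosenblatt transforms. *Ann. Statist.* **37** 4011–4045.

Stute, W. (1997). Nonparametric model checks for regression. *Ann. Statist.* **25** 613–641.
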